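# OPTIMAL RATES FOR SMOOTH SPLIT GENERALIZED MIXED EQUILIBRIUM PROBLEMS, WITH STRONG CONVERGENCE TO THE MINIMUM NORM SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study split generalized mixed equilibrium problems in real Hilbert spaces whose associated operators are monotone on the whole space and have Lipschitz derivatives up to order $k\ge1$ on bounded sets. The error is measured by the Minty gaps and the violation of the split constraint. We construct a self-adaptive algorithm with error $O(N^{-(k+1)/(k+2)})$ after $N$ operator values and adjoint Jacobian–vector products, projections not being counted. It converges strongly to the minimum norm solution, also under a demiclosed demimetric fixed point constraint. For each $k$, no deterministic method using this information has a better worst-case order. In contrast, deterministic methods using only operator values and resolvents with bounded parameters cannot improve on $N^{-1/2}$, even for affine operators.

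2020 *Mathematics Subject Classification.* 47H05, 47J25, 65K15, 90C60.

*Key words and phrases.* Split equilibrium problem, Minty gap, oracle complexity, minimum norm, equilibrium selection.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. A mapping $S:K\to H$ with fixed point set $F(S)\neq\emptyset$ is $\tau$-demimetric [19], where $\tau<1$, if
$$\langle x-z,x-Sx\rangle\ge\tfrac{1-\tau}{2}\|x-Sx\|^2\qquad\forall x\in K,\ z\in F(S).\tag{1.1}$$
Given bifunctions $f,g$, an operator $B$ and a function $\psi$, put
$$\Phi(z,y)=f(z,y)+g(z,y)-g(z,z)+\langle Bz,y-z\rangle+\psi(y)-\psi(z).$$
The generalized mixed equilibrium problem asks for $z\in K$ with
$$\Phi(z,y)\ge0\qquad\forall y\in K.\tag{1.2}$$
Under the usual hypotheses, which include monotonicity of $f$ and $B$ and skew symmetry of $g$ (see [7]), we have $\Phi(z,z)=0$, $\Phi(z,\cdot)$ is convex, and $\Phi(z,y)+\Phi(y,z)\le0$.

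**Remark 1.1.** Suppose that these three properties hold on all of $H$ and that the data are differentiable. Let $Vz$ be the gradient of $\Phi(z,\cdot)$ at $z$. Since $\langle Vz,y-z\rangle\le\Phi(z,y)$, the operator $V$ is monotone. Problem (1.2) is equivalent to
$$\langle Vz,y-z\rangle\ge0\qquad\forall y\in K,\tag{1.3}$$
and its resolvent is $T_r=(I+r(V+N_K))^{-1}$, where $N_K$ is the normal cone. We call $V$ the associated operator and write $\mathrm{Sol}(V,K)$ for the solution set.

The split problem couples two such problems by a bounded linear operator $A:H_1\to H_2$; see Censor, Gibali and Reich [5] and He [8]. Its solution set is
$$\Gamma=\{x\in \mathrm{Sol}(V_1,K_1):Ax\in \mathrm{Sol}(V_2,K_2)\}.$$
To approximate the minimum norm point of $F(S)\cap\Gamma$, Harbau and Ugwunnadi [7] proposed the scheme
$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=(1-\alpha_n)w_n+\alpha_n\mathcal J_nw_n,\\ z_n=(1-\beta_n)w_n+\beta_n\mathcal J_ny_n,\\ x_{n+1}=(1-\gamma_n-\delta_n)w_n+\gamma_n\mathcal J_nz_n.\end{cases}\tag{1.4}$$
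Here $\mathcal J_n$ is built from $S$, $A$, $A^*$ and the two resolvents, with a self-adaptive step size. The inertial term is meant to speed up convergence, but no rate is given. This raises the question of how fast a split equilibrium problem can be solved.

We measure accuracy by the restricted Minty gaps
$$\mathrm{gap}_i(x)=\sup\{\langle V_iy,x-y\rangle:y\in K_i,\ \|y-x\|\le1\},\qquad x\in K_i.$$
For $x=(x_1,x_2)\in K_1\times K_2$ we put
$$\mathrm{err}(x)=\max\{\mathrm{gap}_1(x_1),\ \mathrm{gap}_2(x_2),\ \|Ax_1-x_2\|\}.\tag{1.5}$$
This vanishes exactly when $x_1\in\Gamma$ and $x_2=Ax_1$.

For a single Lipschitz monotone problem (1.3), the extragradient method gives gap $O(1/N)$ after $N$ evaluations [15]. This order is optimal already for affine operators [17], so further smoothness does not help first-order methods. Less is known when the solution must meet a second requirement. For minimizing a convex function over $\mathrm{Sol}(V,K)$, Kaushik and Yousefian [10] obtained the order $N^{-1/4}$ and Samadi and Yousefian [18] the order $N^{-1/2}$, for objective and gap simultaneously. For general nonlinear monotone operators and without error bound assumptions, we know of no better first-order rate for that problem or for the split problem.

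We determine the optimal orders. Suppose that the $V_i$ are monotone on $H_i$ and that $V_i,DV_i,\dots,D^kV_i$ are Lipschitz on bounded sets, where $k\ge1$.

1. Algorithm 3.2 has error $O(N^{-(k+1)/(k+2)})$ after $N$ values $V_iy$ and products $DV_i(y)^*h$. It evaluates no resolvent of $V_i$ and no higher derivative, and it needs neither $\|A\|$ nor a Lipschitz constant. If $S$ is demimetric, $I-S$ is demiclosed at $0$ and $F(S)\cap\Gamma\ne\emptyset$, it converges strongly to the minimum norm point of this set (Theorem 3.8).
2. This order is optimal among deterministic methods, even if resolvents with bounded parameters are also allowed (Theorem 3.10(a)). Thus the optimal exponents are $2/3,\ 3/4,\ 4/5,\dots$.
3. Without the adjoint products, the optimal deterministic order is $N^{-1/2}$, even for affine operators (Theorem 3.10(b) and Remark 3.11). No choice of inertia or step sizes takes a scheme such as (1.4), with bounded resolvent parameters, past this order.
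4. Up to a logarithm, the order in (1) also holds for minimizing a known Lipschitz convex function over $\mathrm{Sol}(V,K)$, given a bound on the norm of a minimizer (Corollary 3.12).

An adjoint product is what reverse-mode automatic differentiation computes, at a small multiple of the cost of a value. Methods that solve subproblems with full derivative tensors, such as [9], lie outside our model. Our smoothness hypotheses are stronger than those of [7], and our optimality statements concern (1.5), not the fixed point residual of $S$.

Several ingredients are known. The inner loop is the extragradient method [12] with backtracking [11], read as an accuracy certificate [16]. The outer loop is Haugazeau's; see [2]. Doubling the variable recalls Krauss's saddle functions [13]. Subproblems on small balls appear in [4], and adjoint products in algorithms for games in [1]. Higher smoothness is known to help first-order methods in nonconvex minimization [3]. The rotation argument in Lemma 3.9 is Nemirovski's [14]. The new ingredients are the inequality in Lemma 3.4, the vector field (3.1) built on it, and the hard instances (3.8).

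## 2. Preliminaries

We write $\mathbb B(c,r)$ for a closed ball. The metric projection onto a nonempty closed convex set $C$ satisfies
$$\langle x-P_Cx,y-P_Cx\rangle\le0\qquad\forall y\in C.\tag{2.1}$$
By Minty's lemma, for continuous monotone $V$ and $x\in K$,
$$x\in\mathrm{Sol}(V,K)\iff\langle Vy,x-y\rangle\le0\quad\forall y\in K.\tag{2.2}$$
Hence $\Gamma$ is closed and convex. So is $F(S)$ for demimetric $S$, being the intersection of $K$ with the half-spaces (1.1). The mapping $I-S$ is demiclosed at $0$ if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $x=Sx$.

If $V$ is monotone, $0<t\le1$ and $y_t=x+t(y-x)$, then
$$\langle Vy,x-y\rangle\le t^{-1}\langle Vy_t,x-y_t\rangle.\tag{2.3}$$
Consequently,
$$\langle V_iy,x-y\rangle\le\max\{1,\|x-y\|\}\,\mathrm{gap}_i(x)\qquad\forall x,y\in K_i.\tag{2.4}$$
So for bounded $K_i$, the restricted gap is equivalent to the usual Minty gap.

The following standard estimate does not require monotonicity.

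**Lemma 2.1** (see [15]). *Let $Z\subset H$ be closed and convex, $G:Z\to H$, $z\in Z$ and $\eta>0$. Put $\tilde z=P_Z(z-\eta Gz)$ and $z^+=P_Z(z-\eta G\tilde z)$. If $\eta\|G\tilde z-Gz\|\le\|\tilde z-z\|$, then*
$$2\eta\langle G\tilde z,\tilde z-z'\rangle\le\|z-z'\|^2-\|z^+-z'\|^2\qquad\forall z'\in Z.$$

*Proof.* By (2.1) and the hypothesis,
$$\begin{aligned}2\eta\langle G\tilde z,z^+-z'\rangle&\le\|z-z'\|^2-\|z^+-z'\|^2-\|z-z^+\|^2,\\ 2\eta\langle Gz,\tilde z-z^+\rangle&\le\|z-z^+\|^2-\|\tilde z-z^+\|^2-\|z-\tilde z\|^2,\\ 2\eta\langle G\tilde z-Gz,\tilde z-z^+\rangle&\le\|\tilde z-z\|^2+\|\tilde z-z^+\|^2.\end{aligned}$$
Add the three inequalities. $\square$

## 3. Main results

From now on $H=H_1\times H_2$ and $K=K_1\times K_2$. For $x=(x_1,x_2)\in H$ put
$$Vx=(V_1x_1,V_2x_2),\qquad Ex=Ax_1-x_2.$$
For $c\in H_1$ write $\hat c=(c,Ac)$. With $\kappa=(1+\|A\|^2)^{1/2}$, we have $\|\hat c\|\le\kappa\|c\|$ and $\|E\|\le\kappa$.

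**Assumption 3.1.**

(D1) The sets $K_i\subset H_i$ are nonempty, closed and convex, and $A$ is bounded and linear.

(D2) The operators $V_i:H_i\to H_i$ are monotone and $k$ times Fréchet differentiable, where $k\ge1$, and $V_i,DV_i,\dots,D^kV_i$ are Lipschitz on bounded sets.

(D3) The mapping $S:K_1\to H_1$ is $\tau$-demimetric, $I-S$ is demiclosed at $0$, and $\Omega=F(S)\cap\Gamma\ne\emptyset$.

Let $x^\dagger=P_\Omega0$ and $R\ge\|x^\dagger\|$. Let $L$ be a common Lipschitz constant of $V,DV,\dots,D^kV$ on $\mathbb B(0,\kappa R+7)$. These numbers are used only in the analysis.

Let $C_k\ge1$ be the constant of Lemma 3.4 below, which depends only on $k$, and put $\theta=1/(2C_k)$. For $z=(x,y,v)\in K\times K\times H_2$, set $d=\theta(y-x)$ and define
$$Gz=\Big(\theta^{-1}V(x+d)+E^*v,\quad 2V(x+d)-Vx+2DV(x+d)^*d,\quad -Ex\Big).\tag{3.1}$$
We also attach to $z$ the affine function
$$\ell_z(p)=\theta^{-1}\langle V(x+d),p-x-d\rangle+\langle v,Ep\rangle,\qquad p\in H.$$
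Since $x+d\in K$, (2.2) gives
$$\ell_z(\hat u)\le0\qquad\forall u\in\Gamma.\tag{3.2}$$

**Algorithm 3.2.** Start with $n=0$, $c=0\in H_1$ and $\eta=1$.

*Step 1.* Put $\delta=2^{-n}$. If $\operatorname{dist}(\hat c,K)>\delta$, put $D=K$ and go to Step 3.

*Step 2.* Put
$$Z=\big(K\cap\mathbb B(\hat c,\delta)\big)\times\big(K\cap\mathbb B(\hat c,2\delta)\big)\times\mathbb B(0,\delta),\qquad z_1=(P_K\hat c,P_K\hat c,0).$$
For $t=1,\dots,2^{kn}$, compute $\tilde z_t=P_Z(z_t-\eta Gz_t)$, halving $\eta$ and recomputing until
$$\eta\|G\tilde z_t-Gz_t\|\le\|\tilde z_t-z_t\|.$$
Then put $\eta_t=\eta$ and $z_{t+1}=P_Z(z_t-\eta G\tilde z_t)$. After the last step, write $\tilde z_t=(\tilde x_t,\tilde y_t,\tilde v_t)$ and set
$$\bar x=\frac{\sum_t\eta_t\tilde x_t}{\sum_t\eta_t},\qquad \ell=\frac{\sum_t\eta_t\ell_{\tilde z_t}}{\sum_t\eta_t},\qquad D=\{p\in K:\ell(p)\le0\}.$$

*Step 3.* Put $p=P_D\hat c$ and take the first case that applies.

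- (a) If $\|p-\hat c\|>\delta$, put $Q=\{u\in H_1:\langle\hat c-p,\hat u-p\rangle\le0\}$.
- (b) If $(1-\tau)\|\bar x_1-S\bar x_1\|>4\delta$, put
$$Q=\{u\in H_1:\langle\bar x_1-u,\bar x_1-S\bar x_1\rangle\ge\tfrac{1-\tau}2\|\bar x_1-S\bar x_1\|^2\}.$$
- (c) Otherwise output $x^n=\bar x$, increase $n$ by one and return to Step 1.

*Step 4.* Replace $c$ by the minimum norm point of $Q\cap\{u:\langle u-c,c\rangle\ge0\}$ and return to Step 1.

**Remark 3.3.** A *call* is one evaluation of $V_iy$, of $DV_i(y)^*h$, or of a product with $A$ or $A^*$. One value of $G$ costs a bounded number of calls. The projections involve only the known sets $K_i$, balls and half-spaces, and we do not count them. The step size $\eta$ is never reset.

The function $q$ in the next lemma need not be convex. The lemma supplies a substitute for convexity, with an error that decreases as the smoothness increases.

**Lemma 3.4.** *For each $k\ge1$ there is $C_k\ge1$ with the following property. Let $V$ be a monotone, $k$ times differentiable operator on a real Hilbert space, with $D^kV$ $L$-Lipschitz on $\mathbb B(x,2r)$. Put $q(h)=\langle V(x+h)-Vx,h\rangle$. Then, whenever $\|d\|,\|w\|\le r$,*
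$$\langle\nabla q(d),w\rangle\le\tfrac12q(w)+C_k\,q(d)+C_kLr^{k+2}.\tag{3.3}$$

*Proof.* In this proof, $C$ denotes constants depending only on $k$. Put
$$W(h)=V(x+h)-Vx,\qquad e=Lr^{k+2},\qquad m=q(d)+q(w)+e.$$
By monotonicity, $q\ge0$. Replace $W$ by its Taylor polynomial of degree $k$ at $0$ in the expression $q(\alpha d+\beta w)$. This gives a real polynomial $P(\alpha,\beta)$ of degree at most $k+1$. By Taylor's theorem for $W$ and $DW$,
$$|P(\alpha,\beta)-q(\alpha d+\beta w)|\le Ce\ \text{ on }[-1,1]^2,\qquad|\partial_\beta P(1,0)-\langle\nabla q(d),w\rangle|\le Ce.\tag{3.4}$$

We first bound $q(-d)$ and $q(-w)$. For $0\le t\le1$, monotonicity gives $0\le q(td)\le q(d)$, so $|P(t,0)|\le Cm$. All norms on the polynomials of degree at most $k+1$ in one variable are equivalent. Hence $|P(-1,0)|\le Cm$, and so $q(-d)\le Cm$. Likewise $q(-w)\le Cm$.

Next we bound $q$ on a two-dimensional set. Let $(a_1,a_2,a_3,a_4)=(d,-d,w,-w)$ and
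$$\pi_{ij}=\langle W(a_i)-W(a_j),a_i-a_j\rangle\ge0.$$
Since $\sum_ia_i=0$, we have $\sum_{i,j}\pi_{ij}=8\sum_iq(a_i)\le Cm$. Let $h=\frac12\sum_i\lambda_ia_i$, with $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. By monotonicity,
$$\begin{aligned}q(h)&=\sum_i\lambda_i\langle W(h),a_i-h\rangle\le\sum_i\lambda_i\langle W(a_i),a_i-h\rangle\\&=\frac12\sum_i\lambda_iq(a_i)+\frac14\sum_{i,j}\lambda_i\lambda_j\pi_{ij}\le Cm.\end{aligned}$$
Thus $|P|\le Cm$ on $\{|\alpha|+|\beta|\le\frac12\}$. Equivalence of norms, now for polynomials in two variables, gives $|\partial_\beta^2P|\le Cm$ on $[-1,1]^2$.

Finally we use nonnegativity, as in Glaeser's inequality [6]. For $0<s\le1$, (3.4) and Taylor's formula for $P(1,\cdot)$ give
$$0\le q(d-sw)\le q(d)-s\langle\nabla q(d),w\rangle+Cs^2m+Ce.$$
Divide by $s$ and fix $s$, depending only on $k$, so that $Cs\le\frac12$. This proves (3.3). $\square$

**Lemma 3.5.** *Assume (D1) and (D2), and suppose that Step 2 is performed with $\|c\|\le R$. Then for all $z=(x,y,v)$ and $z'=(p,y',v')$ in $Z$,*
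$$\langle Vy',x-y'\rangle+\langle v',Ex\rangle\le\ell_z(p)+\langle Gz,z-z'\rangle+2C_kL(3\delta)^{k+2}.\tag{3.5}$$

*Proof.* Let $q$ be as in Lemma 3.4, and put $d=\theta(y-x)$ and $w=y'-x$. Then $\|d\|,\|w\|\le3\delta$ and $\mathbb B(x,6\delta)\subset\mathbb B(0,\kappa R+7)$. Since
$$\nabla q(d)=V(x+d)-Vx+DV(x+d)^*d,$$
the second component of $Gz$ is $Vx+2\nabla q(d)$. Using $y-y'=\theta^{-1}d-w$, we get
$$\begin{aligned}\ell_z(p)+\langle Gz,z-z'\rangle&=\langle v',Ex\rangle-\theta^{-1}\langle V(x+d),d\rangle+\langle Vx+2\nabla q(d),\theta^{-1}d-w\rangle\\&=\langle v',Ex\rangle+\theta^{-1}\big(2\langle\nabla q(d),d\rangle-q(d)\big)-\langle Vx,w\rangle-2\langle\nabla q(d),w\rangle.\end{aligned}$$
By monotonicity,
$$\langle\nabla q(d),d\rangle=q(d)+\langle DV(x+d)d,d\rangle\ge q(d).$$
Also $-\langle Vx,w\rangle=\langle Vy',x-y'\rangle+q(w)$. As $\theta^{-1}=2C_k$, it follows that
$$\ell_z(p)+\langle Gz,z-z'\rangle\ge\langle v',Ex\rangle+\langle Vy',x-y'\rangle+\big[2C_kq(d)+q(w)-2\langle\nabla q(d),w\rangle\big].$$
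By Lemma 3.4 with $r=3\delta$, the bracket is at least $-2C_kL(3\delta)^{k+2}$. $\square$

From here through Theorem 3.8, $C$ denotes constants depending only on $k$, $L$, $\|A\|$ and $R$.

**Lemma 3.6.** *Assume (D1) and (D2). As long as $\|c\|\le R$, the step size is halved at most $C$ times in total, and every output satisfies $\mathrm{err}(x^n)\le C2^{-(k+1)n}$.*

*Proof.* By (3.1), $G$ is Lipschitz on each set $Z$ that occurs, with a common constant $\Lambda\le C$. The backtracking test holds once $\eta\le1/\Lambda$. Hence $\eta\ge\eta_*:=\min\{1,1/(2\Lambda)\}$ throughout, which proves the first assertion.

Step 2 takes $\delta^{-k}$ steps, and $(\operatorname{diam}Z)^2\le24\delta^2$. Summing the inequality of Lemma 2.1, we obtain
$$\frac{\sum_t\eta_t\langle G\tilde z_t,\tilde z_t-z'\rangle}{\sum_t\eta_t}\le\frac{12}{\eta_*}\delta^{k+2}\qquad\forall z'\in Z.$$
When an output is made, the point $p$ of Step 3 lies in $K\cap\mathbb B(\hat c,\delta)$ and satisfies $\ell(p)\le0$. Average (3.5) over $z=\tilde z_t$ with this $p$ and the weights $\eta_t$. Since its left side is affine in $x$,
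$$\langle Vy',\bar x-y'\rangle+\langle v',E\bar x\rangle\le C\delta^{k+2}\qquad\forall y'\in K\cap\mathbb B(\hat c,2\delta),\ \|v'\|\le\delta.\tag{3.6}$$
Taking $y'=\bar x$ gives $\|E\bar x\|\le C\delta^{k+1}$.

Now let $y\in K$ with $\|y-\bar x\|\le1$. The point $y'=\bar x+\delta(y-\bar x)$ is admissible in (3.6). With $v'=0$, (2.3) yields $\langle Vy,\bar x-y\rangle\le C\delta^{k+1}$. Letting $y$ differ from $\bar x$ in one component only bounds each of the two gaps. $\square$

**Lemma 3.7.** *Each execution of Step 4 increases $\|c\|^2$ by at least $\delta^2/\kappa^2$. Under Assumption 3.1, the algorithm is well defined and $\|c\|\le\|x^\dagger\|$ throughout.*

*Proof.* Let $u\in Q$. In case (a),
$$\|\hat c-p\|^2\le\langle\hat c-p,\hat c-\hat u\rangle\le\kappa\|\hat c-p\|\,\|c-u\|,$$
so $\|c-u\|\ge\delta/\kappa$. In case (b), $\|\bar x_1-u\|>2\delta$ and $\|\bar x_1-c\|\le\delta$, so the same bound holds. The new point $c^+$ belongs to $Q$ and satisfies $\langle c^+-c,c\rangle\ge0$. Therefore
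$$\|c^+\|^2\ge\|c\|^2+\|c^+-c\|^2\ge\|c\|^2+\delta^2/\kappa^2.$$

We prove by induction that $\langle u-c,c\rangle\ge0$ for all $u\in\Omega$, which implies $\|c\|\le\|x^\dagger\|$. This is clear for $c=0$. Suppose it holds for the current $c$. Step 2 terminates by Lemma 3.6. By (3.2), $\hat u\in D$ for all $u\in\Omega$, so $p$ is defined. By (2.1) in case (a) and (1.1) in case (b), $\Omega\subset Q$. Thus $c^+$ is the projection of $0$ onto a closed convex set containing $\Omega$, and (2.1) completes the induction. $\square$

**Theorem 3.8.** *Under Assumption 3.1, Algorithm 3.2 produces an infinite sequence $x^n=(x_1^n,x_2^n)\in K$ with the following properties, where $C$ depends only on $k$, $L$, $\|A\|$ and $R$.*

(i) *The point $x^n$ is obtained after at most $C2^{(k+2)n}$ calls and $C4^n$ evaluations of $S$.*

(ii) *$\mathrm{err}(x^n)\le C2^{-(k+1)n}$ and $\|x_1^n-Sx_1^n\|\le2^{2-n}/(1-\tau)$.*

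(iii) *The sequence $\{x_1^n\}$ converges strongly to the minimum norm point $x^\dagger$ of $\Omega$.*

*In particular, the last output available after $N$ calls has error $O(N^{-(k+1)/(k+2)})$.*

*Proof.* By Lemma 3.7, Step 4 is executed at most $\kappa^2R^24^n$ times while $\delta\ge2^{-n}$. Hence $x^n$ is produced within $\kappa^2R^24^n+n+1$ passes through Step 1. Each pass uses at most $2^{kn}$ extragradient steps and one evaluation of $S$. Together with the bound on the number of halvings, this proves (i). Assertion (ii) follows from Lemma 3.6 and the test in Step 3(b). The rate in $N$ follows from (i) and (ii).

For (iii), note that $x_1^n$ lies within $2^{-n}$ of the current $c$. Hence
$$\|x_1^n\|\le\|x^\dagger\|+2^{-n}.\tag{3.7}$$
Suppose that $x_1^{n_j}\rightharpoonup x'$. Then $x'\in K_1$, and by (ii), $x_2^{n_j}\rightharpoonup Ax'\in K_2$. Passing to the limit in (2.4) and using (2.2), we get $x'\in\Gamma$. By (ii) and demiclosedness, $x'\in F(S)$. By (3.7), $\|x'\|\le\|x^\dagger\|$, so $x'=x^\dagger$. Thus the bounded sequence $\{x_1^n\}$ converges weakly to $x^\dagger$, and (3.7) makes the convergence strong. $\square$

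We turn to lower bounds. The next lemma shows that a fixed part of the solution of a linear equation can be hidden from $N$ queries.

**Lemma 3.9.** *Let $N\ge1$ and $\mu=1/(8N)$. Consider a deterministic procedure that makes at most $N$ queries about an operator $M$ on $\ell^2$ and a vector $u^*$, of the forms*
$$u\mapsto M(u-u^*),\qquad u\mapsto M^*u,\qquad u\mapsto(I+rM)^{-1}(u+rMu^*)\quad(0<r\le1).$$
*The procedure may also name finitely many other vectors along the way. Then there are a linear operator $M$ and unit vectors $u^*,e$ such that*
$$\|M\|\le2,\qquad\langle Mu,u\rangle\ge\mu\|u\|^2\quad\forall u,\qquad\langle u^*,e\rangle\ge\tfrac12,$$
*and $e$ is orthogonal to every vector queried, returned or named.*

*Proof.* We first build a model. Let $\zeta_0=1/(1+2\mu)$, and let $\nu$ be the Poisson measure of $\zeta_0$ on the unit circle. Let $\mathcal E$ be the real Hilbert space of all $h\in L^2(\nu)$ with $h(\bar\zeta)=\overline{h(\zeta)}$. Put
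$$m(\zeta)=\tfrac12(\zeta_0^{-1}-\zeta^{-1}).$$
On the circle, $\operatorname{Re}m\ge\mu$ and $|m|\le2$. On $\mathcal E\oplus\ell^2$, let $M_0$ act as multiplication by $m$ on the first summand and by $\mu$ on the second. Let $u_0^*=(1,0)$.

For a finite multiset $\Pi\subset[0,\frac13]$, let $W_\Pi\subset\mathcal E$ be the space of real rational functions $h$ such that $h(\zeta_0)=0$ and $h(\zeta)\prod_{a\in\Pi}(\zeta-a)$ has no pole in the closed unit disc. On the first summand, the three queries send $h\in W_\Pi$ to
$$m(h-1)\in W_{\Pi\cup\{0\}},\qquad\tfrac12(\zeta_0^{-1}-\zeta)h\in W_\Pi,\qquad\frac{h+rm}{1+rm}\in W_{\Pi\cup\{a_r\}},$$
where $a_r=(2/r+1/\zeta_0)^{-1}\in(0,\frac13)$. So each query adds at most one point to $\Pi$.

Let $|\Pi|\le N$, $h\in W_\Pi$ and $b(\zeta)=\prod_{a\in\Pi}\frac{\zeta-a}{1-a\zeta}$. The function $(1-h)b$ is analytic on the closed disc, and $|b|=1$ on the circle. Poisson's formula gives
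$$\|1-h\|_{L^2(\nu)}\ge b(\zeta_0)=\prod_{a\in\Pi}\Big(1-\frac{(1-\zeta_0)(1+a)}{1-a\zeta_0}\Big)\ge(1-4\mu)^N\ge\tfrac12.$$
Hence $\operatorname{dist}(u_0^*,W_\Pi\oplus\ell^2)\ge\frac12$.

Now run the procedure. We maintain a linear isometry $U$ from a finite-dimensional subspace of $\ell^2$ into $W_\Pi\oplus\ell^2$, starting from the zero subspace and $\Pi=\emptyset$. If a queried or named vector lies outside the domain of $U$, extend $U$ by sending the new orthogonal direction to a unit vector of $\{0\}\oplus\ell^2$ orthogonal to the current range. Answer each query in the model, enlarging $\Pi$ as above. If the answer lies outside the range of $U$, extend $U$ to cover it, using a new direction of $\ell^2$. Return the preimage of the answer under $U$.

At the end, extend $U$ to a unitary operator from $\ell^2$ onto $\mathcal E\oplus\ell^2$. All the answers are correct for $M=U^{-1}M_0U$ and $u^*=U^{-1}u_0^*$. The vector $u^*$ has distance at least $\frac12$ from the span of the vectors that occurred. Take for $e$ its normalized component orthogonal to that span. $\square$

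In the next theorem,
$$K_1=H_1=\ell^2\times\mathbb R\times\ell^2,\quad H_2=\mathbb R,\quad K_2=\{0\},\quad V_2=0,\quad S=I,\quad A(u,\xi,z)=\xi.$$
These data are known to the method, and only $V_1$ is unknown. This is the split problem with $f_i=g_i=\psi_i=0$ and $B_i=V_i$.

**Theorem 3.10.** *Let a deterministic method return $x\in K$ after at most $N$ queries, where $N\ge1$.*

(a) *Let $k\ge1$. Suppose that each query is a value $V_1y$, a product $DV_1(y)^*h$, or a resolvent $(I+rV_1)^{-1}y$ with $0<r\le1$. Then there is a monotone $V_1$ such that $V_1,DV_1,\dots,D^kV_1$ are $1$-Lipschitz, $\Gamma\cap\mathbb B(0,2)\neq\emptyset$, and*
$$\mathrm{err}(x)\ge c_kN^{-(k+1)/(k+2)}.$$
*Here $c_k>0$ depends only on $k$.*

(b) *Suppose that each query is a value or a resolvent with $0<r\le1$. Then there is an affine, monotone, $1$-Lipschitz $V_1$ such that $\Gamma\cap\mathbb B(0,2)\ne\emptyset$ and $\mathrm{err}(x)\ge c_0N^{-1/2}$, where $c_0>0$ is absolute.*

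*Proof.* It suffices to obtain Lipschitz constants bounded by some $L_0\ge1$ that depends only on $k$ in (a) and is absolute in (b). Indeed, a query to $V_1/L_0$ can be simulated by an admissible query to $V_1$, and this rescaling reduces the error by a factor of at most $L_0$.

Let $\mu=1/(8N)$. With constants $\sigma,\alpha>0$ chosen below, run the method on
$$V^0(u,\xi,z)=\big(M(u-u^*),\ \sigma\xi-\alpha,\ \sigma z\big).$$
Apply Lemma 3.9 to the first components, treating the base points of adjoint products and the output as named vectors. This gives $M$, $u^*$ and $e$. Choose a unit vector $e'\in\ell^2$ orthogonal to the third components of all vectors that occurred. Write $s=\langle u,e\rangle$ and $t=\langle z,e'\rangle$. All query points, all resolvent answers and the output $x_1$ lie in
$$\Sigma=\{(u,\xi,z):s=t=0\}.$$

Define
$$V_1(u,\xi,z)=\big(M(u-u^*),\ \ \sigma\xi-\alpha-2\sigma\varphi(t)-\beta\chi(s),\ \ \sigma z+\beta\chi(s)e'\big),\tag{3.8}$$
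where $\beta>0$ and the smooth functions $\varphi,\chi$ will satisfy
$$\varphi(0)=\chi(0)=0,\qquad\chi(\langle u^*,e\rangle)=1,\qquad0\le\varphi'\le1,\qquad\beta^2(\chi')^2\le2\mu\sigma.\tag{3.9}$$

This operator is monotone. Indeed, in a direction with coordinates $\dot s,\dot\xi,\dot t$, the quadratic form of $DV_1$ is at least
$$\mu\dot s^2-\beta\chi'\dot s(\dot\xi-\dot t)+\sigma\big(\dot\xi^2-2\varphi'\dot\xi\dot t+\dot t^2\big).$$
The last parenthesis equals
$$\tfrac{1+\varphi'}2(\dot\xi-\dot t)^2+\tfrac{1-\varphi'}2(\dot\xi+\dot t)^2\ge\tfrac12(\dot\xi-\dot t)^2,$$
so the form is nonnegative by (3.9).

On $\Sigma$ we have $V_1=V^0$, so the values returned are correct for $V_1$. So are the resolvents, because the equation $y^++rV_1y^+=y$ has at most one solution. It remains to choose the parameters. In both cases we write $x_1=(u,\xi,z)$ and test the gap at
$$y=x_1+(0,\tfrac12,\tfrac12e').$$
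Since $\|y-x_1\|\le1$ and $x_1\in\Sigma$, (3.8) gives
$$\mathrm{gap}_1(x_1)\ge\langle V_1y,x_1-y\rangle=\tfrac12\big(\alpha-\sigma\xi-\sigma+2\sigma\varphi(\tfrac12)\big).\tag{3.10}$$
Also $\|Ax_1-x_2\|=|\xi|$.

(a) Fix an odd $C^\infty$ function $\varphi_0$ that vanishes near $0$, with $0\le\varphi_0'\le1$ and $\varphi_0(t)=t-1$ for $t\ge2$. Fix a $C^\infty$ function $\chi$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$, with $|\chi'|\le8$. Put
$$\omega=\tfrac1{40}\mu^{1/(k+2)},\qquad\sigma=\omega^k,\qquad\alpha=4\sigma\omega,\qquad\beta=6\sigma\omega,\qquad\varphi(t)=\omega\varphi_0(t/\omega).$$
Then (3.9) holds, since $1152\,\omega^{k+2}\le\mu$. The operators $V_1$ and $V^0$ agree on a neighbourhood of $\Sigma$, so the adjoint products returned are also correct. Hence the method has the same output on $V_1$.

For $1\le j\le k+1$ we have $\sigma\varphi^{(j)}(t)=\omega^{k+1-j}\varphi_0^{(j)}(t/\omega)$. So the derivatives of $V_1$ of these orders are bounded in terms of $k$ alone. Since $\varphi(-6\omega)=-5\omega$, the point $(u^*,0,-6\omega e')$ is a zero of $V_1$. It belongs to $\Gamma\cap\mathbb B(0,2)$.

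Finally, $\varphi(\frac12)=\frac12-\omega$, so (3.10) reads $\mathrm{gap}_1(x_1)\ge\frac\sigma2(2\omega-\xi)$. Either $|\xi|>\omega$, or this gap is at least $\frac12\omega^{k+1}$. In both cases
$$\mathrm{err}(x)\ge\tfrac12\omega^{k+1}=\tfrac12\,40^{-(k+1)}(8N)^{-(k+1)/(k+2)}.$$

(b) Take $\sigma=1$, $\alpha=\beta=\sqrt{\mu/2}$, $\varphi(t)=t$ and $\chi(s)=s/\langle u^*,e\rangle$. Then (3.9) holds, and $V_1$ is affine with Lipschitz constant bounded by an absolute constant. The method makes no adjoint queries, so it has the same output on $V_1$. The point $(u^*,0,-\alpha e')$ is a zero of $V_1$ and belongs to $\Gamma\cap\mathbb B(0,2)$. By (3.10),
$$\mathrm{err}(x)\ge\max\{\tfrac12(\alpha-\xi),|\xi|\}\ge\frac\alpha3=\frac1{12\sqrt N}.\qquad\square$$

**Remark 3.11.** By rescaling $V_1$, the restriction $r\le1$ can be replaced by any fixed bound on $r$, with constants depending on that bound.

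The order in (b) is attained. In Algorithm 3.2, omit Step 2 and the set $D$, and use $\bar x=p=(I+V+N_K)^{-1}\hat c$ in Step 3. Monotonicity of $V+N_K$ gives $\Omega\subset Q$ in case (a), so Lemma 3.7 still holds. At an output,
$$\langle Vy,p-y\rangle\le\langle\hat c-p,p-y\rangle\le\delta\|p-y\|\quad\forall y\in K,\qquad\|Ep\|\le\kappa\delta.$$
This gives error $O(2^{-n})$ after $O(4^n)$ resolvents.

We finish with the problem of selecting an optimal equilibrium.

**Corollary 3.12.** *Let $K_1$ and $V_1$ satisfy (D1) and (D2). Let $h:H_1\to\mathbb R$ be a known convex $1$-Lipschitz function whose minimum $h^*$ over $\mathrm{Sol}(V_1,K_1)$ is attained in a known ball $\mathbb B(0,R)$. For $0<\varepsilon<\frac12$, one can find $x\in K_1$ with*
$$\mathrm{gap}_1(x)\le C\varepsilon,\qquad h(x)\le h^*+C\varepsilon$$
*using at most $C\varepsilon^{-(k+2)/(k+1)}\log(1/\varepsilon)$ values and adjoint products of $V_1$. Here $C$ depends only on $k$, $R$ and $L$ (taken with $A=I$), and projections involving sublevel sets of $h$ are not counted. For deterministic methods, the power of $\varepsilon$ cannot be improved.*

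*Proof.* Let $n$ be the least integer with $2^{-(k+1)n}\le\varepsilon$. Given a level $\lambda$, run Algorithm 3.2 with
$$H_2=H_1,\qquad A=I,\qquad S=I,\qquad V_2=0,\qquad K_2=\{h\le\lambda\}$$
until it outputs $x^n$. Declare failure if a set to be projected on is empty or if $\|c\|>R$. By Lemma 3.6 and the first assertion of Lemma 3.7, the run costs $O(\varepsilon^{-(k+2)/(k+1)})$ calls in either case.

If $\lambda\ge h^*$, then $\Gamma$ meets $\mathbb B(0,R)$, and the run succeeds by Lemma 3.7. By Lemma 3.6, every successful run gives $\mathrm{gap}_1(x_1^n)\le C\varepsilon$ and
$$h(x_1^n)\le h(x_2^n)+\|x_1^n-x_2^n\|\le\lambda+C\varepsilon.$$

Bisect the interval $[h(0)-R,h(0)+R]$, moving the upper endpoint after a success and the lower endpoint after a failure. The upper endpoint is always a successful level, and the lower endpoint never exceeds $h^*$. After $O(\log(1/\varepsilon))$ runs, we have a successful level $\lambda\le h^*+\varepsilon$.

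The last assertion follows from Theorem 3.10(a) with $h(u,\xi,z)=|\xi|$, for which $h^*=0$. $\square$
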